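\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\PW}{\mathcal P_k}
\newcommand{\LC}{\mathcal L}
\newcommand{\BC}{\mathcal B}
\newcommand{\Net}{\mathcal N}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dist}{\mathsf d}
\newcommand{\lap}{\lessapprox}

\begin{document}
\title{Minimax Wasserstein Rates for Log-Concave Measures\\ and Their Projection Robust Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

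\begin{abstract}
How many samples are needed to recover a probability measure, or a barycenter of several measures, in the 2-Wasserstein distance? This paper answers the question for log-concave measures, up to logarithmic factors and with no assumption on smoothness or support. In dimension $d$, the minimax squared error is $n^{-s_d}$, where $s_d=\min\{1,\frac{6}{d+4},\frac{5}{d+2}\}$. The exponent has a phase transition at dimension eight, above which the rate is set by densities with a boundary layer of thickness $n^{-1/(d+2)}$. The log-concave maximum likelihood estimator, though nearly optimal in Hellinger distance, misses this rate by a power of $n$ for every $d\ge6$. For the $k$-dimensional projection robust distance, the minimax squared error is $n^{-s_k}+d/n$. These results yield matching upper and lower bounds on the sample complexity of the Wasserstein barycenter objective and of its two projection robust versions. The optimal estimator fits one likelihood at each noise level and joins the fits by contractive denoising kernels. Its analysis rests on a new metric entropy bound for log-concave measures.
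\end{abstract}

\noindent\textbf{\textit{Keywords---}} Wasserstein Barycenter, Log-Concavity, Minimax Rate, Curse of Dimensionality

\section{Introduction}

The Wasserstein barycenter (WB) averages probability measures by transporting mass. Its inputs are usually known only through samples. For $d\ge3$, an empirical measure on $n$ points is at distance at least of order $n^{-1/d}$ from a law with a density \cite{dudley}. Huang, Ma and Lai \cite{hml} conjectured that the WB inherits this curse of dimensionality. They introduced the projection robust Wasserstein barycenter (PRWB) and its relaxation (RPRWB), which use $k$-dimensional projections, and they left the sample complexity of the three models open.

The rate $n^{-1/d}$ describes one estimator. For structured inputs it need not describe the problem: the empirical measure is this slow even for a Gaussian. We study log-concave inputs. This nonparametric class contains Gaussians, exponential laws and uniform laws on convex bodies, and it is closed under projection. Its minimax rate in Hellinger distance is a central result of shape-constrained statistics. To our knowledge, its minimax rate in Wasserstein distance was unknown in every dimension $d\ge3$.

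We determine this rate. Up to logarithms and constants depending on $k$, accuracy $\epsilon$ in the $k$-dimensional projection robust distance requires, and is achieved with,
\begin{equation}\label{eq:intro}
n\ \approx\ \frac{d}{\epsilon^2}+
\begin{cases}
\epsilon^{-2},&k\le2,\\
\epsilon^{-(k+4)/3},&2\le k\le8,\\
\epsilon^{-2(k+2)/5},&k\ge8
\end{cases}
\end{equation}
samples. The case $k=d$ is the ordinary Wasserstein distance.

\textbf{Related work:} For log-concave densities on $\R^d$, $d\ge2$, the minimax squared Hellinger error is $n^{-2/(d+1)}$ up to logarithms, and the maximum likelihood estimator (MLE) attains it \cite{ks,kdr}. The lower bound there comes from uniform laws on convex bodies. In Wasserstein distance, nearly parametric rates are known for log-concave laws on the line \cite{bl,mw}. For $s$-smooth densities bounded away from zero on a cube, the minimax squared Wasserstein error is $n^{-2(1+s)/(d+2s)}$ when $d\ge3$ \cite{nwb}. Our exponent agrees with the case $s=2$ up to dimension eight and is strictly smaller afterwards. Rates for empirical measures in projection robust distances appear in \cite{nwr,lin}, and one-dimensional projections of log-concave laws are treated in \cite{nietert,bm}. For barycenters, \cite{cdm} derives sample bounds from H\"older stability, and \cite{lzc} obtains faster rates for smooth marginals.

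Our proofs borrow several ideas. The reduction from log-concave likelihoods to discrepancy over convex sets comes from \cite{cdss,kdr}. Fitting different noise levels separately is familiar from diffusion models \cite{oko}, and the contraction of denoising kernels is used for the proximal sampler \cite{ccsw}. The stability argument for barycenters follows \cite{cmrs,manole}.

\textbf{Contributions:} The paper has three main results.

(i) We prove the upper and lower bounds in \eqref{eq:intro} for the whole log-concave class (Theorem \ref{thm:main}). The main new tools are a metric entropy bound (Proposition \ref{prop:net}) and a discrepancy bound for smoothed empirical measures (Lemma \ref{lem:disc}).

(ii) We deduce the sample complexity of the WB, PRWB and RPRWB objectives for log-concave marginals. When the optimal maps to the barycenter are Lipschitz, the same rate is optimal for the barycenter itself (Theorem \ref{thm:bary}).

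(iii) We show that the log-concave MLE is suboptimal in Wasserstein distance for $d\ge6$ (Proposition \ref{prop:mle}).

\section{Wasserstein Barycenters and Log-Concave Measures}

Write $\W$ for the 2-Wasserstein distance and $\St(d,k)=\{U\in\R^{d\times k}:U^\top U=I\}$. Let $\mu_U$ be the image of $\mu$ under $x\mapsto U^\top x$. The projection robust distance of \cite{pc,nwr} is
\[
\PW(\mu,\nu)=\sup_{U\in\St(d,k)}\W(\mu_U,\nu_U).
\]
Given measures $\mu^1,\dots,\mu^m$ and positive weights $\omega^l$ with sum one, define
\begin{equation}\label{eq:obj}
G(\nu)=\Big(\sum_l\omega^l\PW^2(\mu^l,\nu)\Big)^{1/2},\qquad
F(U,\nu)=\Big(\sum_l\omega^l\W^2(\mu^l_U,\nu_U)\Big)^{1/2}.
\end{equation}
The PRWB problem is $\inf_\nu G(\nu)$, and the RPRWB problem is $\sup_U\inf_\nu F(U,\nu)$ \cite{hml}. For $k=d$ both reduce to the WB problem \cite{ac}. The square roots put the objectives in units of distance and do not change the optimizers.

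Let $\LC_d$ be the set of log-concave probability measures on $\R^d$ with $\int xx^\top d\mu\preceq I$. Measures on proper affine subspaces are allowed, and the moment condition only fixes location and scale. If $\mu\in\LC_d$, then $\mu_U\in\LC_k$. Let $\BC_k$ be the set of log-concave probability measures supported in the unit ball $B\subset\R^k$.

We write $\gamma_h$ for the density of $N(0,h^2I)$, and $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Throughout, $n\ge4$, and the positive constants $c,C$ depend only on $k$. The notation $a\lesssim b$ means $a\le Cb$, and $a\lap b$ means $a\le C(\log n)^Cb$. Finally,
\[
s_k=\min\Big\{1,\frac6{k+4},\frac5{k+2}\Big\},\qquad
r_k(n,d)=\min\Big\{1,\ n^{-s_k}+\frac dn\Big\}.
\]

\section{The Multiscale Likelihood Algorithms}

An error in the density at spatial scale $h$ can be repaired by moving mass a distance of about $h$. This suggests the following metric on finite measures:
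\[
\dist(\mu,\nu)=\sup_{0<h\le4}\ h\,H(\mu*\gamma_h,\nu*\gamma_h).
\]
We estimate each smoothed density $\mu*\gamma_h$ separately and then combine the estimates.

\subsection{Estimation on the Unit Ball}

The candidates come from the following net.

\begin{proposition}\label{prop:net}
Let $k\ge3$, $\eta\in[1/n,1]$ and $e_k=\max\{k/3,\ 2(k-1)/5\}$. There is a set $\Net\subset\BC_k$ with $\log|\Net|\lap\eta^{-e_k}$ such that $\min_{\nu\in\Net}\dist(\mu,\nu)\lap\eta$ for every $\mu\in\BC_k$.
\end{proposition}

We use $\eta=n^{-s_k/2}$. For $k\le2$ the size of the net is irrelevant, and we take any finite $\eta$-net of $(\BC_k,\W)$. It is also an $\eta$-net for $\dist$, by (D1) in Appendix \ref{app:prelim}.

Set $h_j=2^j/n$ for $0\le j\le L$, where $h_L\in[2,4)$. Let $R=C_0\sqrt{\log n}$ with $C_0=C_0(k)$ large. Given $\nu_j\in\BC_k$, define a probability density $g_j$ and a Markov kernel $Q_j$ by
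\begin{equation}\label{eq:kernel}
g_j(x)\ \propto\ \sup_z\,(\nu_j*\gamma_{h_j})(z)\,e^{-R\|x-z\|/h_j},\qquad
Q_j(y,dx)\ \propto\ g_j(x)\,\gamma_{\sqrt3h_j}(y-x)\,dx .
\end{equation}

\begin{lemma}\label{lem:glue}
For any $\mu,\nu_0,\dots,\nu_L\in\BC_k$, the measure $\hat\nu=(\nu_L*\gamma_{h_L})Q_{L-1}\cdots Q_0$ satisfies
\[
\W(\hat\nu,\mu)\ \lap\ \frac1n+\sum_{j=0}^Lh_j\,H(\mu*\gamma_{h_j},\nu_j*\gamma_{h_j}).
\]
\end{lemma}

\begin{algorithm}[h]
\caption{Multiscale Likelihood Estimator}\label{alg:ball}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the empirical measure $\mu_n$ of $n$ samples from $\mu\in\BC_k$.
\FOR{$j=0,\dots,L$}
\STATE Choose $\nu_j\in\Net$ maximizing $\int\log(\nu*\gamma_{h_j}+n^{-2})\,(\mu_n*\gamma_{h_j})$ over $\nu\in\Net$.
\ENDFOR
\STATE \textbf{Output:} $\hat\nu=(\nu_L*\gamma_{h_L})Q_{L-1}\cdots Q_0$, with $Q_j$ from \eqref{eq:kernel}.
\end{algorithmic}
\end{algorithm}

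\subsection{Estimation of All Projections}

Let $\mathcal U$ be a $1/n$-net of $\St(d,k)$ in Frobenius norm with $\log|\mathcal U|\lesssim d\log n$. Let $R'=C_1\log n$ with $C_1=C_1(k)$ large. Algorithm \ref{alg:proj} estimates the projections indexed by $\mathcal U$ and returns one log-concave measure compatible with all of them. Searching over a countable dense subset of $\LC_d$ makes its last step measurable.

\begin{algorithm}[h]
\caption{Projection Robust Estimator}\label{alg:proj}
\begin{algorithmic}[1]
\STATE \textbf{Input:} independent samples $X_1,\dots,X_n$ from $\mu\in\LC_d$.
\FOR{$U\in\mathcal U$}
\STATE Run Algorithm \ref{alg:ball} on the first $\lceil n/2\rceil$ points $U^\top X_i/R'$ that lie in $B$, and dilate its output by $R'$ to obtain $\hat\nu^U$. If there are too few such points, set $\hat\nu^U=\delta_0$.
\ENDFOR
\STATE \textbf{Output:} $\hat\mu\in\LC_d$ minimizing $\max_{U\in\mathcal U}\W(\hat\mu_U,\hat\nu^U)$ to within $1/n$.
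\end{algorithmic}
\end{algorithm}

\section{Sample Complexity Analysis}

This section states the main results. All proofs are in the appendices.

\begin{theorem}\label{thm:main}
For all $1\le k\le d$ and $n\ge4$,
\[
c\,r_k(n,d)\ \le\ \inf_{\hat\mu}\sup_{\mu\in\LC_d}\E\,\PW^2(\hat\mu,\mu)\ \le\ C(\log n)^C\,r_k(n,d).
\]
The infimum is over all estimators based on $n$ independent samples, and Algorithm \ref{alg:proj} attains the upper bound. In particular, for fixed $d$, the minimax risk over $\LC_d$ under the loss $\W^2$ is $n^{-s_d}$ up to logarithmic factors.
\end{theorem}

\begin{remark}\rm
The lower bound explains the transition at $k=8$. Suppose a density falls off across a layer of thickness $w$ around a sphere. Log-concavity permits perturbations of wavelength $h\le w$ and amplitude $h^2/w$ in that layer. They cannot be recovered when $nh^{k+4}\lesssim w^2$, and together they change the measure by about $h^6/w$ in squared distance. The resulting error is $n^{-6/(k+4)}w^{(8-k)/(k+4)}$. For $k<8$ it is largest at $w=1$. For $k>8$ it is largest for the thinnest admissible layer, $w=h=n^{-1/(k+2)}$.
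\end{remark}

To pass from the objective to the barycenter itself, we use a standard condition.

\begin{definition}\label{def:reg}
Measures $\rho^1,\dots,\rho^m$ on $\R^k$ with barycenter $b$ are $\Lambda$-regular if there are convex functions $\psi_l$ with $\Lambda$-Lipschitz gradients such that $\nabla\psi_l$ maps $\rho^l$ to $b$, and $\sum_l\omega^l\psi_l^*(y)\le\|y\|^2/2$ for all $y$, with equality $b$-almost everywhere.
\end{definition}

Here $\psi_l^*$ is the convex conjugate. Apart from the Lipschitz bound, this is the optimality condition of \cite{ac}. It imposes no smoothness on the densities. For example, the images of any one measure under positive definite matrices $A_l\succeq I/\Lambda$ with $\sum_l\omega^lA_l=I$ are $\Lambda$-regular.

\begin{theorem}\label{thm:bary}
Let $\mu^1,\dots,\mu^m\in\LC_d$. Apply Algorithm \ref{alg:proj} to $n$ samples from each measure, and let $\hat F,\hat G$ be the objectives \eqref{eq:obj} of the outputs $\hat\mu^l$. There is a random variable $\mathcal E$ with $\E\,\mathcal E^2\lap r_k(n,d)$, uniformly in $m$ and the weights, such that:
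\begin{enumerate}
\item[(a)] $\sup|\hat F-F|\le\mathcal E$ and $\sup|\hat G-G|\le\mathcal E$. Hence the optimal values of PRWB and RPRWB are estimated within $\mathcal E$, and every minimizer $\hat\nu$ of $\hat G$ satisfies $G(\hat\nu)-\inf G\le2\mathcal E$.
\item[(b)] For every $U$ such that $(\mu^l_U)_l$ is $\Lambda$-regular with barycenter $b_U$, every barycenter $\hat b_U$ of $(\hat\mu^l_U)_l$ satisfies $\W(\hat b_U,b_U)\le2\Lambda\mathcal E$.
\end{enumerate}
Conversely, for any estimators, each of the losses
\[
\sup|\hat F-F|^2,\qquad\sup|\hat G-G|^2,\qquad(G(\hat\nu)-\inf G)^2,\qquad\sup_U\W^2(\hat b_U,b_U)
\]
has worst-case expectation at least $c\,r_k(mn,d)$, even over instances whose projections are all $1$-regular. For fixed $m$, the rate is therefore optimal up to logarithms. Taking $k=d$ gives the corresponding statements for WB.
\end{theorem}

The two usual estimators do not reach these rates. The empirical measure has worst-case squared error at least $cn^{-2/k}$, and $2/k<s_k$ for $k\ge3$. The next result covers the MLE.

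\begin{proposition}\label{prop:mle}
Let $k=d\ge2$, $n>d$, and let $\mu$ be uniform on $B$. Any estimator $\hat\mu$ with a log-concave density supported in the convex hull of the sample satisfies $\E\,\W^2(\hat\mu,\mu)\ge cn^{-4/(d+1)}$. This applies to the log-concave MLE, and $4/(d+1)<s_d$ for $d\ge6$.
\end{proposition}

\section{Conclusion}

We have found the minimax exponent for estimating log-concave measures in the Wasserstein and projection robust distances, and for the associated barycenter objectives. Log-concavity lowers the sample size from $\epsilon^{-d}$ to $\epsilon^{-2(d+2)/5}$ for $d\ge8$, but no estimator avoids an exponent that is linear in $d$. Projection replaces $d$ by $k$ in this exponent at an additive cost of $d/\epsilon^2$. Our algorithms search over nets and are not computationally efficient. It remains open to attain the rate in polynomial time, to determine the logarithmic factors, and to find the rate for the barycenter itself without Definition \ref{def:reg}.

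\appendix

\section{Preliminaries}\label{app:prelim}

We use the following known facts.
\begin{itemize}
\item[(F1)] \cite{bgvv,ks} An isotropic log-concave density on $\R^k$ satisfies $f(x)\le Ce^{-c\|x\|}$ and $\sup f\ge c$. Every $\mu\in\LC_k$ is the image of an isotropic log-concave law under a 1-Lipschitz affine map. For degenerate $\mu$, first add independent Gaussian coordinates.
\item[(F2)] \cite{bron} For $j\ge2$, the convex subsets of a ball of radius $T\ge\rho$ in $\R^j$ have a Hausdorff $\rho$-net of log-size $O_j((T/\rho)^{(j-1)/2})$. Uniformly bounded, uniformly Lipschitz convex functions on $[-1,1]^j$ have a sup-norm $\rho$-net of log-size $O(\rho^{-j/2})$.
\item[(F3)] \cite{ball} If convex sets $K,K'\subset\R^k$ are at Hausdorff distance at most $\rho$, then $\int_{K\triangle K'}\gamma_h\lesssim\rho/h$.
\item[(F4)] \cite{bgl} If $\pi$ is $\sigma^{-2}$-strongly log-concave, then
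$\W^2(\rho,\pi)\le2\sigma^2\KL(\rho|\pi)\le\sigma^4\int\|\nabla\log(\rho/\pi)\|^2d\rho$.
\item[(F5)] \cite{blm} Let $Z=\max_\phi|\int\phi\,d(\mu_n-\mu)|$ over $N$ functions with $|\phi|\le b$ and $\mathrm{Var}_\mu\phi\le\sigma^2$. Then $\E Z\lesssim\sigma\sqrt{\log(2N)/n}+b\log(2N)/n$. With probability at least $1-e^{-\xi}$, we have $Z\lesssim\E Z+\sigma\sqrt{\xi/n}+b\xi/n$.
\item[(F6)] \cite{loeper} Probability densities $f,g\le M$ satisfy $|\int\psi(f-g)|\le\sqrt M\,\|\nabla\psi\|_{L^2}\W(f,g)$ for all $\psi\in C_c^\infty$.
\end{itemize}

If $T(x)=x_0+Ax$ with $\|A\|\le1$, then
\begin{equation}\label{eq:affine}
(T_\#\rho)*\gamma_h=\big(T_\#(\rho*\gamma_h)\big)*N\big(0,h^2(I-AA^\top)\big).
\end{equation}
Write $\|\psi\|^2_{H^1(\rho)}=\int(\psi^2+\|\nabla\psi\|^2)d\rho$. The metric $\dist$ has three useful properties.
\begin{itemize}
\item[(D1)] For probability measures, $\dist\le\W$. Indeed, $H^2\le\KL$, and $\KL(\mu*\gamma_h|\nu*\gamma_h)\le\W^2(\mu,\nu)/(2h^2)$ by joint convexity.
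\item[(D2)] A 1-Lipschitz affine map does not increase $\dist$, by \eqref{eq:affine} and data processing.
\item[(D3)] If $|\int\psi\,d(\mu-\nu)|\le\eta\|\psi\|_{H^1(\mu+\nu)}$ for all bounded smooth Lipschitz $\psi$, then $\dist(\mu,\nu)\le5\eta$.
\end{itemize}
To prove (D3), put $p=\mu*\gamma_h$, $q=\nu*\gamma_h$, $\phi=(p-q)/(p+q)$ and $\psi=\phi*\gamma_h$. Cauchy--Schwarz gives $\psi^2+\|\nabla\psi\|^2\le(1+h^{-2})\,\phi^2*\gamma_h$. Thus $\chi^2:=\int\phi^2(p+q)=\int\psi\,d(\mu-\nu)$ is at most $\eta(1+h^{-2})^{1/2}\chi$. Since $H(p,q)\le\chi$ and $h\le4$, the claim follows.

We also note that
\begin{equation}\label{eq:sqrt}
\int\sqrt{\mu*\gamma_h}\lesssim1\qquad(\mu\in\BC_k,\ h\le4),
\end{equation}
by Cauchy--Schwarz with the weight $(1+\|x\|)^{k+1}$.

\section{Proof of Proposition \ref{prop:net}}

The proof has two parts. We first cover well-rounded families of level sets, and then split a general density into logarithmically many such families. We may assume that $\eta$ is smaller than a constant depending on $k$.

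Call an increasing family $(K_s)_{-1/2\le s\le1}$ of convex bodies in $\R^k$ \emph{round} if $\{(x,s):x\in K_s\}$ is convex and $B\subset K_s\subset20kB$ for all $s$.

\begin{lemma}\label{lem:round}
Fix $\lambda\in(0,1]$. The round families can be divided into $N$ classes, with $\log N\lap\eta^{-e_k}$, so that any two families $(K_s),(K'_s)$ in one class satisfy, for all smooth $\psi$,
\[
\Big|\int_0^1e^{-\lambda s}\Big(\int_{K_s}\psi-\int_{K'_s}\psi\Big)ds\Big|
\ \lap\ \eta\,\Big(\|\psi\|^2_{H^1(K_1)}+\int_0^1\|\nabla\psi\|^2_{L^2(K'_s)}ds\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Split $\R^k$ into the $2k$ cones over the faces of the cube. It suffices to treat one cone. Use the coordinates $x=r\cdot(z,1)$ with $z\in[-1,1]^{k-1}$, so that $dx=r^{k-1}dr\,dz$. They are bi-Lipschitz on $c\le r\le C$, and we write $\psi(z,r)$ for $\psi$ in these coordinates.

The body $K_s$ is described by $r\le r_s(z)$, where $c\le r_s\le C$. The function $z\mapsto1/r_s(z)$ is a restriction of the gauge of $K_s$, so it is convex and 1-Lipschitz. The function $s\mapsto r_s(z)$ is increasing, concave and bounded on $[-1/2,1]$, so it is $C$-Lipschitz on $[0,1]$. Put
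\[
v(z,s)=e^{-\lambda s}r_s(z)^k/k,\qquad0\le s\le1 .
\]
For each $s$, this is a smooth decreasing function of the convex function $1/r_s$. Hence $v(\cdot,s)-C\|\cdot\|^2$ is concave, bounded and $C$-Lipschitz. The same holds for averages of $v$ over $s$.

\emph{The classes.} Let $i_*$ be the least integer with $2^{i_*}\ge\eta^{-1/3}$. For $0\le i\le i_*$, set $\rho_i=(2^i\eta^2)^{2/5}$. Let $E_i$ denote averaging in $s$ over dyadic intervals of length $2^{-i}$. Let $\Pi_i$ denote averaging in $z$ over a partition into cubes of side $\ell_i\asymp\sqrt{\rho_i}$. We require any two families in one class to satisfy, with $e=v-v'$ and suprema over $z$ and $s\in[0,1]$,
\begin{equation}\label{eq:class}
\|r-r'\|_\infty\lesssim\eta^{2/3},\qquad
\|E_ie\|_\infty\le\rho_i,\qquad
\|\Pi_iE_ie\|_\infty\le\eta\qquad(0\le i\le i_*).
\end{equation}
For the first condition, apply (F2) at accuracy $\eta^{2/3}$ to the convex bodies $\{(x,s):x\in K_s,\ 0\le s\le1\}\subset\R^{k+1}$. Hausdorff closeness implies closeness of $r$ and $r'$, because the sections contain $B$ and are Lipschitz in $s$. This costs $C\eta^{-k/3}$ in log-size. For the second condition, apply (F2) in dimension $k-1$ to each of the $2^i$ averages of $v$. For the third, round $C2^i\ell_i^{-(k-1)}$ bounded numbers to multiples of $\eta$. Level $i$ therefore costs
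\[
\lap\ 2^i\rho_i^{-(k-1)/2}=\eta^{-2(k-1)/5}\,2^{i(6-k)/5}.
\]
This is at most $\eta^{-2(k-1)/5}$ if $k\ge6$, and at most $C\eta^{-k/3}$ if $k\le6$. The bound on $N$ follows.

\emph{Linearization.} Let $\Psi(z,s)=\psi(z,r_s(z))$. By Cauchy--Schwarz on each radial segment,
\[
\Big|e^{-\lambda s}\int_{r'_s}^{r_s}\psi\,r^{k-1}dr-e\,\Psi\Big|
\lesssim|r_s-r_s'|^{3/2}\,\Big|\int_{r'_s}^{r_s}|\partial_r\psi|^2dr\Big|^{1/2}.
\]
The segment lies in $K_1\cup K'_s$, and $|r_s-r'_s|^{3/2}\lesssim\eta$. So this error is admissible. It remains to bound $\langle e,\Psi\rangle$ in $L^2(dz\,ds)$.

\emph{A trace estimate.} Put $\Delta_0=E_0$ and $\Delta_i=E_i-E_{i-1}$. We claim that
\begin{equation}\label{eq:trace}
\|(I-\Pi_i)\Delta_i\Psi\|_2^2\ \lesssim\ 2^{-i}\ell_i\,\|\nabla\psi\|^2_{L^2(K_1)}.
\end{equation}
The point is that the constant does not depend on the spacing of the level sets.

Fix $s<t$ and a cube $q$ of side $\ell=\ell_i$. Put $a=\Psi(\cdot,t)-\Psi(\cdot,s)$, and let $\Omega$ be the region over $q$ between the graphs of $r_s$ and $r_t$. Then
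\begin{equation}\label{eq:slab}
\int_q|a-\Pi_ia|^2dz\lesssim\ell\int_\Omega\|\nabla\psi\|^2 .
\end{equation}
Indeed, $r_t-r_s$ is $C$-Lipschitz, so either $r_t-r_s\lesssim\ell$ on all of $q$, or $r_t-r_s\ge\ell$ on all of $q$. In the first case, $|a|^2\lesssim\ell\int_{r_s}^{r_t}|\partial_r\psi|^2dr$ pointwise. In the second case, $\Omega$ contains a collar of thickness $\ell$ along each graph. Each collar is uniformly bi-Lipschitz to a cube of side $\ell$. The trace and Poincar\'e inequalities on that cube give \eqref{eq:slab} for $\Psi(\cdot,s)$ and $\Psi(\cdot,t)$ separately.

Let $i\ge1$. On a dyadic interval $S$ of length $2^{1-i}$, the function $\Delta_i\Psi$ equals $\pm\frac12$ times an average of such differences $a$ with $s,t\in S$. Their regions lie in the shell $K_{\sup S}\setminus K_{\inf S}$, and these shells are disjoint. Jensen's inequality and summation over $q$ and $S$ give \eqref{eq:trace}. For $i=0$, use the inner collar of each graph $r_s$.

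\emph{Conclusion.} Cauchy--Schwarz in the radial variable and the Lipschitz bound in $s$ also give
\[
\|\Psi\|_2\lesssim\|\psi\|_{H^1(K_1)},\qquad
\|\Psi-E_{i_*}\Psi\|_2\lesssim2^{-i_*}\|\nabla\psi\|_{L^2(K_1)}.
\]
Now expand
\[
\langle e,\Psi\rangle=\sum_{i\le i_*}\langle\Pi_iE_ie,\Delta_i\Psi\rangle
+\sum_{i\le i_*}\langle E_ie,(I-\Pi_i)\Delta_i\Psi\rangle
+\langle e,\Psi-E_{i_*}\Psi\rangle .
\]
By \eqref{eq:class} and \eqref{eq:trace}, the three kinds of terms are at most $C\|\psi\|_{H^1(K_1)}$ times, respectively,
\[
\eta,\qquad\rho_i^{5/4}2^{-i/2}=\eta,\qquad\eta^{2/3}2^{-i_*}\le\eta .
\]
There are $O(\log n)$ terms, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:net}]
It suffices to cover the isotropic log-concave laws by a list of finite nonnegative measures. Indeed, by (F1), (D1) and (D2), we can then cover $\BC_k$ by applying 1-Lipschitz affine maps from a grid of size $n^C$. Choosing one member of $\BC_k$ in each ball that meets $\BC_k$ at most doubles the radius.

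Let $f$ be an upper semicontinuous isotropic log-concave density, with maximum $M\asymp1$ at $x_0$. Put $K_t=\{f\ge Me^{-t}\}$. Then
\[
f=M\int_0^\infty e^{-t}\mathbf 1_{K_t}dt,\qquad K_t\subset C(1+t)B,\qquad
K_{t'}-x_0\subset\frac{t'}t(K_t-x_0)\quad(0<t\le t').
\]
These relations give $\vol(K_1)\ge c$. Hence $K_t$ contains a ball of radius $c\min(t,1)$.

Cover $[\eta^2,C\log(1/\eta)]$ by $O(\log n)$ consecutive intervals $I=[a,a+\lambda]$ with $\lambda=\min(a,1)$, starting from $a=\eta^2$. Put $f_I=M\int_Ie^{-t}\mathbf 1_{K_t}dt$. The remainder $f-\sum_If_I$ lies between $0$ and $f$ and has mass $O(\eta^2)$. Its integral against $\psi$ is therefore $O(\eta\|\psi\|_{L^2(f)})$.

Fix $I$. Since $a+\lambda\le4(a-\lambda/2)$, John's theorem gives an affine map $T$ with
\[
2B\subset T^{-1}K_{a-\lambda/2}\subset T^{-1}K_{a+\lambda}\subset14kB .
\]
By the bounds on inradius and diameter, we can round $T$ to a fixed grid of size $n^C$ so that the family $(T^{-1}K_{a+\lambda s})_s$ is still round. The linear part $A$ of $T$ satisfies $\|A\|\lap1$ and $Me^{-a}|\det A|\lesssim Me^{-a}\vol(K_a)\le1$.

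Let $(K'_s)$ be a fixed representative of the class of this family in Lemma \ref{lem:round}. Set
\[
f'_I=M\lambda e^{-a}\int_0^1e^{-\lambda s}\mathbf 1_{TK'_s}ds,\qquad f'=\sum_If'_I .
\]
We have $M\lambda e^{-a}\mathbf 1_{K_{a+\lambda}}\lesssim f$ and $M\lambda e^{-a}\int_0^1\mathbf 1_{TK'_s}ds\lesssim f'$. Applying the lemma to $\psi\circ T$ and changing variables gives
\[
\Big|\int\psi(f_I-f'_I)\Big|\lap\eta\,(M\lambda e^{-a}|\det A|)^{1/2}\|\psi\|_{H^1(f+f')}\lesssim\eta\|\psi\|_{H^1(f+f')}.
\]
Summing over $I$ and using (D3), we obtain $\dist(f,f')\lap\eta$. Finally, round $M$ in the definition of $f'$ to a multiple of $\eta$. Since $\int f'\lap1$, this moves $f'$ by $\lap\eta$ in $\dist$. The rounded function is determined by that number and by $O(\log n)$ grid maps and classes. It therefore ranges over a list of log-size $\lap\eta^{-e_k}$.
\end{proof}

\section{Proof of Lemma \ref{lem:glue}}

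We begin with a comparison in the spirit of \cite{ws}. For probability densities $\pi,\pi'$,
\begin{equation}\label{eq:klh}
\int(\pi/\pi')^{1/4}\pi\le n^C\quad\Longrightarrow\quad
\KL(\pi|\pi')\lesssim H^2(\pi,\pi')\log n+n^{-2}.
\end{equation}
To see this, let $T\ge3$. The function $u\log u-u+1$ is at most $C(\sqrt u-1)^2\log T$ for $u\le T$, and at most $8T^{-1/8}u^{5/4}$ for $u>T$. Integrate against $\pi'$ with $u=\pi/\pi'$, and take $T$ to be a large power of $n$.

Put $p_j=\mu*\gamma_{h_j}$. Fix $j<L$, and abbreviate $h=h_j$ and $\gamma=\gamma_{\sqrt3h}$, so that $p_{j+1}=p_j*\gamma$.

The supremum in \eqref{eq:kernel} is log-concave, and its logarithm is $R/h$-Lipschitz. It lies between $\nu_j*\gamma_h$ and $\nu_j*\kappa$, where $\kappa(x)=\sup_z\gamma_h(z)e^{-R\|x-z\|/h}$. We have $\kappa=\gamma_h$ on $\{\|x\|\le Rh\}$, and $\kappa(x)\le h^{-k}e^{-R\|x\|/(2h)}$ elsewhere. Thus $\int\kappa\le1+n^{-2}$ for large $C_0$, and
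\[
H(g_j,\nu_j*\gamma_h)\lesssim1/n .
\]

Each $Q_j(y,\cdot)$ is $(3h^2)^{-1}$-strongly log-concave. By (F4), $\W(Q_j(y,\cdot),Q_j(y',\cdot))\le\|y-y'\|$. Therefore $Q_j$ does not increase $\W$, and
\begin{equation}\label{eq:tele}
\W(\hat\nu,\mu)\le\W(\nu_L*\gamma_{h_L},p_L)+\sum_{j<L}\W(p_{j+1}Q_j,p_j)+\W(p_0,\mu).
\end{equation}

Consider the joint densities $\pi(x,y)=p_j(x)\gamma(y-x)$ and $\pi'(x,y)=p_{j+1}(y)Q_j(y,x)$. They have the same $y$-marginal. Applying (F4) conditionally on $y$ gives
\[
\W^2(p_j,p_{j+1}Q_j)\le6h^2\,\KL(\pi|\pi').
\]
Both densities are within Hellinger distance $H(p_j,g_j)$ of $g_j(x)\gamma(y-x)=(g_j*\gamma)(y)Q_j(y,x)$. Hence $H(\pi,\pi')\le2H(p_j,g_j)$. The Lipschitz bound on $\log g_j$ yields
\[
\frac\pi{\pi'}=\frac{p_j(x)}{p_{j+1}(y)}\cdot\frac{(g_j*\gamma)(y)}{g_j(x)}
\le n^C\,\frac{e^{R\|x-y\|/h}}{p_{j+1}(y)} .
\]
Under $\pi$, the vector $(y-x)/h$ has law $N(0,3I)$. Cauchy--Schwarz and \eqref{eq:sqrt} now verify the hypothesis of \eqref{eq:klh}. It follows that
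\[
\W(p_j,p_{j+1}Q_j)\lap h_jH(p_j,\nu_j*\gamma_{h_j})+1/n .
\]

At the top scale, $-\nabla^2\log(\nu_L*\gamma_{h_L})\succeq(h_L^{-2}-h_L^{-4})I\succeq cI$, because $\nu_L$ is supported in $B$. Also $p_L(y)/(\nu_L*\gamma_{h_L})(y)\le e^{C(1+\|y\|)}$. So (F4) and \eqref{eq:klh} bound the first term of \eqref{eq:tele} in the same way. The last term is at most $\sqrt k/n$. \qed

\section{Proof of Theorem \ref{thm:main}}

\subsection{The Upper Bound}

Let $\mu\in\BC_k$ and $h\in[1/n,4]$. Put $p=\mu*\gamma_h$, $q=\mu_n*\gamma_h$ and $p_\nu=\nu*\gamma_h$. Define
\[
\mathcal D_h=\sup_{K\text{ convex}}\Big|\int_K(q-p)\Big| .
\]

\begin{lemma}\label{lem:disc}
If $k\ge5$ and $n^{-1/k}\le h\le1$, then $\E\mathcal D_h\lap h^{2-k/2}n^{-1/2}$.
\end{lemma}

\begin{proof}
Affine images and convolution with a probability measure do not increase the discrepancy over convex sets. By (F1) and \eqref{eq:affine}, it suffices to prove the bound for an isotropic log-concave $\mu$. Its density is bounded. By the tail bound in (F1), we may restrict to convex subsets of the ball $B'$ of radius $C\log n$, at an expected cost of $1/n$.

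At each point, $q$ is an average of $n$ independent terms whose size and variance are both $O(h^{-k})$. The function $q-p$ is $n^C$-Lipschitz. Applying (F5) on a grid of size $n^C$, and using $nh^k\ge1$, gives
\begin{equation}\label{eq:sup}
\E\sup_{B'}|q-p|\lap(nh^k)^{-1/2}.
\end{equation}

We chain through Hausdorff nets at dyadic radii $\rho$, from $1$ down to order $h^2$. By (F2), they have log-size $\lap\rho^{-(k-1)/2}$. Suppose that $K,K'\subset B'$ are at distance $O(\rho)$, and let $\phi=(\mathbf 1_K-\mathbf 1_{K'})*\gamma_h$. Then $\|\phi\|_1\le\vol(K\triangle K')\lap\rho$, and $\|\phi\|_\infty\lesssim\rho/h$ by (F3). Thus $\mathrm{Var}_\mu\phi\lap\rho^2/h$. By (F5), the links at radius $\rho$ contribute
\[
\lap\ \frac{\rho^{1-(k-1)/4}}{\sqrt{nh}}+\frac{\rho^{1-(k-1)/2}}{nh}
\ \lesssim\ \frac{h^{2-k/2}}{\sqrt n}+\frac{h^{2-k}}n
\ \lesssim\ \frac{h^{2-k/2}}{\sqrt n}.
\]
Here we used $k\ge5$, $\rho\gtrsim h^2$ and $nh^k\ge1$. The coarsest net contributes $\lap n^{-1/2}$. Each convex set differs from its finest approximation by volume $\lap h^2$, and \eqref{eq:sup} bounds this last error.
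\end{proof}

The next lemma gives three bounds for the same likelihood fit.

\begin{lemma}\label{lem:fit}
Let $\tilde\nu$ maximize $\int q\log(p_\nu+n^{-2})$ over $\Net$, and let $\xi\ge1$. With probability at least $1-e^{-\xi}$,
\[
H^2(p_{\tilde\nu},p)\lap\min_{\nu\in\Net}H^2(p_\nu,p)+\frac\xi n+A_h,\qquad
A_h=\min\Big\{\frac1{nh^k},\ \frac{\log(2|\Net|)}n,\ \E\mathcal D_h\Big\}.
\]
\end{lemma}

\begin{proof}
Put $\tau=n^{-2}$ and
\[
u_\nu=\log\frac{p_\nu+\tau}{p+\tau},\qquad
D_\nu=\|\sqrt{p_\nu+\tau}-\sqrt{p+\tau}\|_2,\qquad
Z_\nu=\int(q-p)u_\nu .
\]
Then $|u_\nu|\le b:=C\log n$. We have $0\le\sqrt p+\sqrt\tau-\sqrt{p+\tau}\le(p\tau)^{1/4}$ and $\log(1+t)\le\sqrt t$. With \eqref{eq:sqrt}, these give
\[
|D_\nu-H(p_\nu,p)|\lesssim n^{-1/2},\qquad\tau\int|u_\nu|\lesssim1/n .
\]
For $|u|\le b$, we have $(e^{u/2}-1)^2\le e^u-1-u\lesssim b(e^{u/2}-1)^2$ and $u^2\lesssim b^2(e^{u/2}-1)^2$. Since $\int(p+\tau)(e^{u_\nu}-1)=0$, it follows that
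\[
D_\nu^2-\frac Cn\le-\int pu_\nu\le CbD_\nu^2+\frac Cn,\qquad
\int(p+\tau)u_\nu^2\lesssim b^2D_\nu^2 .
\]
Let $\nu^\circ$ minimize $H(p_\nu,p)$ over $\Net$. The inequality $\int qu_{\tilde\nu}\ge\int qu_{\nu^\circ}$ now implies
\begin{equation}\label{eq:basic}
D_{\tilde\nu}^2\le CbD_{\nu^\circ}^2+|Z_{\tilde\nu}|+|Z_{\nu^\circ}|+C/n .
\end{equation}

Let $Z(\delta)=\max\{|Z_\nu|:D_\nu\le\delta\}$, with the maximum of the empty set equal to zero. This is an empirical process indexed by the functions $u_\nu*\gamma_h$. They are bounded by $b$ and have variance at most $\int pu_\nu^2\lesssim b^2\delta^2$. We bound its mean in three ways.

First, $\E(q-p)^2\lesssim p/(nh^k)$ pointwise, and $\int p/(p+\tau)\lap1$ by the Gaussian tail of $p$. Cauchy--Schwarz with weight $p+\tau$ gives $\E Z(\delta)\lap\delta(nh^k)^{-1/2}$.

Second, (F5) gives $\E Z(\delta)\lap\delta\sqrt{\log(2|\Net|)/n}+\log(2|\Net|)/n$.

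Third, $p$ and $p_\nu$ are log-concave. Hence $\log(1+p/\tau)$ and $\log(1+p_\nu/\tau)$ have convex superlevel sets, and they take values in $[0,b]$. Integrating over the levels gives $|Z_\nu|\le2b\mathcal D_h$.

Together these show $\E Z(\delta)\lap A_h+\delta\sqrt{A_h}$. Apply the deviation bound in (F5) at the $O(\log n)$ dyadic values of $\delta$ in $[n^{-1/2},2]$. With probability at least $1-e^{-\xi}$, every $\nu\in\Net$ then satisfies
\[
|Z_\nu|\lap(A_h+\xi/n)+D_\nu\sqrt{A_h+\xi/n}.
\]
Substitute this into \eqref{eq:basic} and solve for $D_{\tilde\nu}$.
\end{proof}

\paragraph{Analysis of Algorithm \ref{alg:ball}.} Put $h_+=n^{-1/(k+4)}$ and $h_-=n^{-1/(k+2)}$, so that $\eta^2=n^{-s_k}=\max\{1/n,h_+^6,h_-^5\}$. We check that $h^2A_h\lap\eta^2$ at every scale.
\begin{itemize}
\item If $k\le2$, the first entry of $A_h$ gives $h^{2-k}/n\lesssim1/n$.
\item If $k\ge3$ and $h\ge h_+$, the first entry gives at most $h_+^{2-k}/n=h_+^6$.
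\item If $3\le k\le6$ and $h\le h_+$, then $\log|\Net|\lap\eta^{-k/3}\le h_+^{-k}$. The second entry gives $\lap h_+^{2-k}/n=h_+^6$.
\item If $k\ge7$ and $h\le h_-$, then $\log|\Net|\lap\eta^{-2(k-1)/5}\le h_-^{1-k}$. The second entry gives $\lap h_-^{3-k}/n=h_-^5$.
\item If $k\ge7$ and $h_-\le h\le h_+$, Lemma \ref{lem:disc} gives $\lap h^{4-k/2}n^{-1/2}$. This is monotone in $h$, and its values at the endpoints are $h_-^5$ and $h_+^6$.
\end{itemize}
Also $h^2\min_\nu H^2(p_\nu,p)\lap\eta^2$ by the choice of $\Net$. Lemmas \ref{lem:glue} and \ref{lem:fit}, with a union bound over the scales, show that for $\xi\ge1$,
\begin{equation}\label{eq:dev}
\W^2(\hat\nu,\mu)\lap n^{-s_k}+\xi/n\qquad\text{with probability at least }1-e^{-\xi}.
\end{equation}

\paragraph{Analysis of Algorithm \ref{alg:proj}.} Let $\mu\in\LC_d$ and $\xi=\log(n|\mathcal U|)\lesssim d\log n$. We always have $\PW^2(\hat\mu,\mu)\le4k$, so we may assume $\xi\le n$.

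By (F1), $\mu_U$ has mass at most $n^{-4}$ outside $R'B$. Its conditional law on $R'B$ is log-concave. By the bound on fourth moments, this law is within $C/n$ of $\mu_U$ in $\W$. Fewer than $\lceil n/2\rceil$ projected points fall in $R'B$ with probability at most $2^nn^{-2n}\le e^{-\xi}$. Otherwise, the retained points are independent samples from the conditional law. By \eqref{eq:dev} and a union bound, with probability at least $1-2/n$,
\[
\delta^2:=\max_{U\in\mathcal U}\W^2(\hat\nu^U,\mu_U)\lap n^{-s_k}+d/n .
\]
Every $\rho\in\LC_d$ satisfies $\W(\rho_U,\rho_{U'})\le\|U-U'\|_F$. The choice of $\hat\mu$ therefore gives $\PW(\hat\mu,\mu)\le2\delta+3/n$. Taking expectations proves the upper bound.

\subsection{The Lower Bound}

We first work on $\R^k$. Take either $(h,w)=(h_+,1)$ or $(h,w)=(h_-,h_-)$. In both cases $nh^{k+4}=w^2$ and $h\le w\le1$. Let
\[
f_0(x)\propto\exp\big(-(\|x\|^2-1)_+/w\big).
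\]
On the shell $1<\|x\|<1+3w$ we have $f_0\asymp1$ and $-\nabla^2\log f_0=(2/w)I$. There, the derivatives of $1/f_0$ of order $i\le2$ are $O(w^{-i})$, and hence $O(h^{-i})$. The shell contains $N\asymp wh^{-k}$ disjoint balls of radius $h$, with centers $x_1,\dots,x_N$.

Fix a nonzero smooth function $\beta$, supported in the interior of $B$, with $\int\beta=0$. Put $\beta_i(x)=\beta((x-x_i)/h)$ and
\[
f_\sigma=f_0+a\sum_{i=1}^N\sigma_i\beta_i,\qquad a=c_0h^2/w,\qquad\sigma\in\{-1,1\}^N .
\]
For small $c_0$, each $f_\sigma$ is a probability density between $f_0/2$ and $2f_0$. The function $\log(f_\sigma/f_0)$ is smooth and supported in the shell. Its Hessian has norm at most $Ca/h^2\le1/w$. Hence $f_\sigma$ is log-concave. Its second moment is bounded, so a fixed dilation places the whole family in $\LC_k$.

Suppose that $\sigma$ and $\sigma'$ differ in $t$ places, and let $\psi=\sum_i(\sigma_i-\sigma_i')\beta_i$. Then $\int\psi(f_\sigma-f_{\sigma'})\asymp ah^kt$ and $\|\nabla\psi\|_2^2\asymp h^{k-2}t$. By (F6),
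\[
\W^2(f_\sigma,f_{\sigma'})\gtrsim a^2h^{k+2}\,t .
\]
For $t=1$, bounding $\KL$ by the chi-square divergence gives $n\,\KL(f_\sigma|f_{\sigma'})\lesssim na^2h^k=c_0^2$. Replacing any estimator by a nearest $f_\sigma$ at most doubles its error. For small $c_0$, Assouad's lemma \cite[Theorem 2.12]{tsy} therefore gives a minimax risk of at least
\[
c\,a^2h^{k+2}N\asymp h^6/w .
\]
The two choices of $(h,w)$ give $n^{-6/(k+4)}$ and $n^{-5/(k+2)}$. Embedding $\R^k$ as a coordinate subspace of $\R^d$ transfers both bounds to $\PW$.

Finally, $\PW$ is at least the distance between the means. Apply Assouad's lemma to the laws $N(\theta,I/2)\in\LC_d$ with $\theta\in\{\pm c_0\max(n,d)^{-1/2}\}^d$. This gives the lower bound $c\min\{1,d/n\}$. The largest of the three bounds is at least $c\,r_k(n,d)$. \qed

\section{Proof of Theorem \ref{thm:bary}}

Set $\mathcal E^2=\sum_l\omega^l\PW^2(\hat\mu^l,\mu^l)$. Theorem \ref{thm:main} bounds its expectation. Part (a) follows from the triangle inequality and Minkowski's inequality.

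For (b), we drop the subscript $U$. Let $c_l(x,y)=\psi_l(x)+\psi_l^*(y)-\langle x,y\rangle$, and let $\mathcal C_l$ be the optimal transport cost for $c_l$. Since $\psi_l$ is convex with a $\Lambda$-Lipschitz gradient,
\[
c_l(x,y)\ge\frac{\|y-\nabla\psi_l(x)\|^2}{2\Lambda},\qquad
c_l(x,\nabla\psi_l(x'))\le\frac\Lambda2\|x-x'\|^2 .
\]
Up to a constant independent of $\nu$,
\[
\frac12\sum_l\omega^l\W^2(\hat\mu^l,\nu)=\sum_l\omega^l\mathcal C_l(\hat\mu^l,\nu)+\int\Big(\frac{\|y\|^2}2-\sum_l\omega^l\psi_l^*(y)\Big)d\nu(y).
\]
The last integral is nonnegative and vanishes at $\nu=b$. The optimality of $\hat b$ therefore gives
\[
\frac1{2\Lambda}\sum_l\omega^l\W^2\big((\nabla\psi_l)_\#\hat\mu^l,\hat b\big)
\le\sum_l\omega^l\mathcal C_l(\hat\mu^l,\hat b)
\le\sum_l\omega^l\mathcal C_l(\hat\mu^l,b)\le\frac\Lambda2\mathcal E^2 .
\]
Moreover, $\W((\nabla\psi_l)_\#\hat\mu^l,b)\le\Lambda\W(\hat\mu^l,\mu^l)$. Minkowski's inequality proves (b).

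For the converse, take all marginals equal to one unknown $\mu\in\LC_d$. The data are then $mn$ samples from $\mu$, every projection is $1$-regular, and
\[
G(\nu)=\PW(\mu,\nu),\qquad F(U,\nu)=\W(\mu_U,\nu_U),\qquad b_U=\mu_U .
\]
The third loss is exactly $\PW^2(\hat\nu,\mu)$. For each of the other losses, the targets associated with $\mu$ and $\mu'$ are at distance $\PW(\mu,\mu')$. Selecting a nearly closest target thus produces an estimator of $\mu$ with at most twice the error, plus an arbitrarily small amount. The lower bound of Theorem \ref{thm:main} applies. \qed

\section{Proof of Proposition \ref{prop:mle}}

Let $g$ be a log-concave density supported in a convex set $P\subset B$. We show that $\W(g,\mu)\gtrsim\vol(B\setminus P)$.

We may assume that $\W(g,\mu)$ is below a small constant. The mean $\bar x$ and covariance $\Sigma$ of $g$ then satisfy $\|\bar x\|\le1/4$ and $\Sigma\succeq cI$. For a small constant $c_1\le1/4$ and $\|y\|\le c_1$, the function $g(x)(1+\langle\Sigma^{-1}y,x-\bar x\rangle)$ is a probability density with mean $\bar x+y$. Jensen's inequality for the concave function $\log g$ gives
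\[
\log g(\bar x+y)\ge\int g\log g+\langle v,y\rangle,
\]
where $v$ does not depend on $y$. Average this inequality against a fixed even Lipschitz probability density $\phi$ supported in $c_1B$. The linear term vanishes, and
\[
\frac1{\vol(P)}\le\exp\Big(\int g\log g\Big)\le\int\phi(y)\,g(\bar x+y)\,dy\le\frac1{\vol(B)}+C\,\W(g,\mu).
\]
This proves the claim. If $P$ is the convex hull of $n$ uniform points in $B$, then $\E\,\vol(B\setminus P)\asymp n^{-2/(d+1)}$ \cite{barany}. The proposition follows by Jensen's inequality. \qed

\end{document}
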